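\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{A Short Proof of the Information Leakage Bound for Equality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Arrazola and Touchette's finite size lower bound on the information leakage of classical protocols for equality in the simultaneous message passing (SMP) model, where each player may share randomness with the referee but not with the other player. We show that any such protocol for $n$-bit inputs with worst-case error $\epsilon<1/2$ leaks at least $2\sqrt{2\log_2 e}\,(1-2\epsilon)(\sqrt n-3/2)$ bits on some input distribution. This implies their bound for all values of its parameters, with a leading coefficient at least $16$ times larger. As in the communication bound of Bottesch, Gavinsky and Klauck, we find a spread-out distribution on a common input under which the two messages are weakly correlated. We obtain it in one step, by maximizing entropy minus a multiple of the information that one player reveals. The chain rule and Pinsker's inequality then complete the proof. No compression, derandomization or repeated sampling of messages is needed.
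\end{abstract}

\section{Introduction}

In the simultaneous message passing (SMP) model, Alice holds a string $x$, Bob holds a string $y$, and a referee receives one message from each of them. For the equality function $EQ_n$, the strings have $n$ bits and the referee has to decide whether they coincide. Alice and Bob have no randomness in common. Classical protocols then need $\Omega(\sqrt n)$ bits of communication at constant error~\cite{NS96,BK97}, and they also reveal $\Omega(\sqrt n)$ bits of information about the inputs~\cite{CSWY01}. Quantum fingerprinting solves the same problem with $O(\log n)$ qubits~\cite{BCWW01}.

To certify this advantage for an optical protocol such as that of Ref.~\cite{AL14}, one needs a classical bound with explicit constants at finite $n$. Arrazola and Touchette~\cite{AT16} proved such a bound for information leakage. Their proof transforms a protocol four times: it compresses the messages, truncates them, removes the shared randomness, and finally makes Alice deterministic.

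In this work, we prove their theorem by analyzing the given protocol directly. The plan is due to Bottesch, Gavinsky and Klauck~\cite{BGK15}, who used it for communication. If both players receive the same hard-to-guess input, then correctness forces their messages to be correlated. It therefore suffices to find a hard-to-guess input on which the messages of a cheap protocol are almost independent. Our contribution is a simpler way to find one. We take a distribution that maximizes
\begin{align*}
H(X)-k\,I(X;B),
\end{align*}
where $B$ is what the referee learns from Bob on input $X$, and $k$ is a suitable number. Both required properties follow from one identity, which describes how this quantity changes under conditioning. The bound obtained is also stronger than that of Ref.~\cite{AT16}.

\paragraph{Organization} Section~\ref{sec:prelim} fixes the model and recalls the standard facts that we use. Section~\ref{sec:il} discusses earlier proofs and defines information leakage. Section~\ref{sec:main} derives the main theorem from two lemmata. Section~\ref{sec:exp} gives a refinement for the small errors relevant to experiments, and Section~\ref{sec:conc} concludes. The lemmata and the refinement are proved in the Appendix.

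\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base $2$. We write $H$ for entropy, $I$ for mutual information, $h$ for the binary entropy function, and $d(u\|v)=u\log\frac uv+(1-u)\log\frac{1-u}{1-v}$ for binary relative entropy. The notation $S\leftrightarrow X\leftrightarrow B$ means that $S$ and $B$ are independent given $X$.

\subsection{Protocols}

We use the shared randomness model of Ref.~\cite{AT16}, which includes private coin protocols. There are five random strings $R_A,R_B,R_C,R_{AC},R_{BC}$, independent of one another and of the inputs. Alice computes her message $M_A$ from $(x,R_A,R_{AC})$, and Bob computes his message $M_B$ from $(y,R_B,R_{BC})$. We put
\begin{align*}
A=(M_A,R_{AC}),\qquad B=(M_B,R_{BC}).
\end{align*}
The referee accepts or rejects as a function of $(A,B,R_C)$. Thus a protocol consists of two independent channels $x\mapsto A$ and $y\mapsto B$, followed by a randomized test. It computes $EQ_n$ with error $\epsilon$ if, for all $x,y\in\{0,1\}^n$, the acceptance probability is at least $1-\epsilon$ when $x=y$ and at most $\epsilon$ when $x\ne y$.

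\subsection{Information Theory}

We use three standard facts; see Ref.~\cite{CT06} for background. First, if $S\leftrightarrow X\leftrightarrow B$, then the chain rule gives
\begin{align}
\label{eq:chain}
I(X;B)=I(SX;B)=I(S;B)+I(X;B|S).
\end{align}
Second, suppose that a randomized test accepts with probability $u$ under the joint law of $(A,B)$, and with probability $v$ under the product of its marginals. Data processing and Pinsker's inequality give
\begin{align}
\label{eq:pinsker}
I(A;B)\ge d(u\|v)\ge 2(u-v)^2\log e.
\end{align}
Third, for a fixed channel with finitely many inputs, $I(X;B)$ is a continuous function of the law $\nu$ of $X$.\footnote{The output set need not be finite. Let $Q$ be the sum of the output laws, let $q_x\in[0,1]$ be their densities with respect to $Q$, and let $q_\nu=\sum_x\nu(x)q_x$. Then $I(X;B)=\int\big(\sum_x\nu(x)q_x\log q_x-q_\nu\log q_\nu\big)\,dQ$, and the integrand is bounded and continuous in $\nu$. Our results therefore require no bound on the length of the messages or of the random strings.}

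\section{Information Leakage in the SMP Model}
\label{sec:il}

\subsection{Compression and Conditioning}

One way to bound leakage from below is to compress the messages and then apply a communication bound. This is the approach of Chakrabarti, Shi, Wirth and Yao~\cite{CSWY01} and of Jain and Klauck~\cite{JK09}. Arrazola and Touchette~\cite{AT16} obtain their explicit constants by combining the channel simulation theorem of Harsha, Jain, McAllester and Radhakrishnan~\cite{HJMR10} with Markov's inequality, a version of Newman's theorem~\cite{New91}, and a version of the Babai--Kimmel argument~\cite{BK97}. Their reductions to communication apply to every Boolean function. For equality, we need none of these steps.

The earlier proof closest to ours is that of Bottesch, Gavinsky and Klauck~\cite[Section~3.3]{BGK15}. They draw many copies of Bob's message on a common uniform input. The chain rule yields an index at which the next copy is nearly independent of Alice's message, given the previous copies. A separate estimate shows that most values of the previous copies leave the input with high entropy. They fix values with both properties and finish with Pinsker's inequality. Their result is asymptotic and is stated for message lengths, although the method is information-theoretic. We keep their last step, as Lemma~\ref{lem:corr}. Everything before it (the copies, the choice of index, the entropy estimate and the fixing of typical values) is replaced by the maximization in Lemma~\ref{lem:extremal}.

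That maximization draws on two known ideas. Gowers, Green, Manners and Tao~\cite{GGMT23} replace an iteration by an optimizer of an entropy functional, which they compare with its own conditionings; see also Ref.~\cite{Tao06}. Anantharam, Gohari, Kamath and Nair~\cite[Theorem~4]{AGKN13} characterize strong data processing inequalities $I(S;B)\le\lambda I(S;X)$ through the convex envelope of $H(B)-\lambda H(X)$. Part~(i) of Lemma~\ref{lem:extremal} uses the same calculation, which we give in full.

\subsection{Definition of Information Leakage}

\begin{definition}[\cite{AT16}]
For a protocol $\Pi$, let
\begin{align*}
IL(\Pi)=\max I(XY;M_AM_BR_CR_{AC}R_{BC}),
\end{align*}
the maximum being over all joint distributions of the inputs $X,Y$. Let $IL(EQ_n,\epsilon)$ be the infimum of $IL(\Pi)$ over protocols computing $EQ_n$ with error $\epsilon$.
\end{definition}

If $X$ and $Y$ are independent, then so are $(X,A)$, $(Y,B)$ and $R_C$. Hence
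\begin{align}
\label{eq:sum}
IL(\Pi)\ge I(X;A)+I(Y;B)\qquad\text{for all independent inputs }X,Y.
\end{align}

\section{Information Leakage Lower Bound}
\label{sec:main}

As in Ref.~\cite{AT16}, let $g_3(x)=2(1/2-x)^2\log e$.

\begin{theorem}
\label{thm:main}
For every $n\ge1$ and every $\epsilon\in[0,\frac12)$,
\begin{align*}
IL(EQ_n,\epsilon)\ge 4\sqrt{g_3(\epsilon)}\,\Big(\sqrt n-\frac32\Big).
\end{align*}
\end{theorem}

\begin{corollary}[Theorem 2 of Ref.~\cite{AT16}]
\label{cor:at}
Let $n\ge1$, $\epsilon\ge0$ and $\delta_1,\delta_2>0$, and suppose that $\epsilon'=\epsilon+\delta_1+\delta_2<\frac12$. Then
\begin{align*}
IL(EQ_n,\epsilon)\ge\delta_1\Big(2\sqrt{g_3(\epsilon')}\sqrt n-g_3(\epsilon')-g_2(n,n,\delta_2)-10\Big)-2g_1(2n),
\end{align*}
where $g_1(x)=2\log(x+1)+10$ and $g_2(x,y,z)=2\log\big(\frac{2(x+y)}{z^2\log e}+1\big)+2$.
\end{corollary}

\subsection{Sketch of Proof}

Suppose that Bob reveals $b$ bits about a uniform input. We find a distribution $\mu$ with small atoms under which his channel shrinks information by a factor of about $b/n$. Suppose that Alice reveals $a$ bits about an input drawn from $\mu$. When both players receive that input, $I(A;B)$ is at most about $ab/n$. Correctness bounds $I(A;B)$ below by a constant, so $ab=\Omega(n)$ and $a+b=\Omega(\sqrt n)$.

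\subsection{Statement of Lemmata}

The first lemma concerns a single channel and makes no reference to equality.

\begin{lemma}
\label{lem:extremal}
Consider a channel with input $X\in\{0,1\}^n$ and output $B$, such that $I(X;B)=b>0$ for uniform $X$. For every real $t\in(0,n)$, there is an input distribution $\mu$ such that
\begin{itemize}
\item[(i)] $(n-t)\,I(S;B)\le b\,I(S;X)$ whenever $X\sim\mu$ and $S\leftrightarrow X\leftrightarrow B$;
\item[(ii)] $t\,\mu(x)\le h(\mu(x))\le1$ for every $x$.
\end{itemize}
\end{lemma}

The second is the last step of Ref.~\cite{BGK15}, with explicit constants.

\begin{lemma}
\label{lem:corr}
Let $\Pi$ compute $EQ_n$ with error $\epsilon<\frac12$. If both players receive the same input $X\sim\mu$, where $\max_x\mu(x)\le\eta\le1$, then $I(A;B)\ge4g_3(\epsilon)(1-\eta)^2$.
\end{lemma}

\subsection{Combining the Lemmata}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
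The bound is negative for $n=1$, so let $n\ge2$. Let $\Pi$ compute $EQ_n$ with error $\epsilon$, and let $b=I(Y;B)$ for uniform $Y$. We have $b>0$, since otherwise the acceptance probability would not depend on $y$. Apply Lemma~\ref{lem:extremal} to Bob's channel with $t=\sqrt n$. By (ii), the resulting distribution has $\max_x\mu(x)\le1/\sqrt n$.

Give both players the same input $X\sim\mu$, and let $a=I(X;A)$. Since $A\leftrightarrow X\leftrightarrow B$, part (i) with $S=A$ and Lemma~\ref{lem:corr} give
\begin{align*}
ab\ge(n-\sqrt n)\,I(A;B)\ge4g_3(\epsilon)\,n\,(1-1/\sqrt n)^3.
\end{align*}
Now apply (\ref{eq:sum}) to $X\sim\mu$ and an independent uniform $Y$:
\begin{align*}
IL(\Pi)\ge a+b\ge2\sqrt{ab}\ge4\sqrt{g_3(\epsilon)}\,\sqrt n\,(1-1/\sqrt n)^{3/2}.
\end{align*}
The theorem follows because $(1-z)^{3/2}\ge1-\frac32z$ for $z\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:at}]
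We have $2\delta_1<1$, $0\le g_3(\epsilon')\le g_3(\epsilon)<1$, $g_2(n,n,\delta_2)\ge0$ and $g_1(2n)\ge10$. So the bound in the corollary is at most $\sqrt{g_3(\epsilon)n}-20$, while the bound in Theorem~\ref{thm:main} is at least $4\sqrt{g_3(\epsilon)n}-6$.
\end{proof}

To compare the leading terms, note that $\delta_1(\frac12-\epsilon')\le\frac14(\frac12-\epsilon)^2$. The coefficient of $\sqrt n$ in Corollary~\ref{cor:at} is therefore at most $\frac12(\frac12-\epsilon)\sqrt{g_3(\epsilon)}$, and the coefficient in Theorem~\ref{thm:main} is at least $16$ times larger.

\section{Connection with Experimental Quantum Fingerprinting}
\label{sec:exp}

The comparison with optical protocols in Ref.~\cite{AT16} is made at $\epsilon=0.01$, where Pinsker's inequality is wasteful. Keeping the relative entropy in (\ref{eq:pinsker}) gives the following refinement, which is not needed for the results above. Fischer, Meir and Oshman~\cite{FMO18} make a similar use of relative entropy for the communication cost of equality with asymmetric error.

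\begin{theorem}
\label{thm:small}
For every $\epsilon\in[0,\frac12)$, $\eta\in(0,1-2\epsilon)$ and $n>\log(e/\eta)$,
\begin{align*}
IL(EQ_n,\epsilon)\ge2\sqrt{\big(n-\log(e/\eta)\big)\,d(1-\epsilon\,\|\,\epsilon+\eta)}.
\end{align*}
\end{theorem}

For $\epsilon=0.01$ and $\eta=10^{-4}$ we have $\log(e/\eta)<15$ and $d(0.99\|0.0101)>6.48$. Thus
\begin{align}
\label{eq:numeric}
IL(EQ_n,0.01)\ge5.09\sqrt{n-15}\qquad\text{for all }n\ge15.
\end{align}
At this error, Theorem~\ref{thm:main} gives about $3.33\sqrt n$ for large $n$, and Corollary~\ref{cor:at} gives less than $0.21\sqrt n$ for every choice of $\delta_1,\delta_2$. Leakage never exceeds the total message length, so (\ref{eq:numeric}) also bounds classical communication, for which Ref.~\cite{AT16} obtains about $1.66\sqrt n$.

\section{Conclusion}
\label{sec:conc}

The leakage bound of Arrazola and Touchette follows, with better constants, from one extremal choice of input distribution together with the chain rule and Pinsker's inequality. Any quantum advantage certified by their bound is therefore certified with a wider margin by Theorem~\ref{thm:main}. We have not determined the optimal coefficient of $\sqrt n$.

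\appendix

\section{Proofs of the Lemmata}

\subsection{The Extremal Distribution (Lemma~\ref{lem:extremal})}

\begin{proof}
Put $k=(n-t)/b$. For a distribution $\nu$ on $\{0,1\}^n$, define
\begin{align*}
\Phi(\nu)=H(X)-k\,I(X;B),\qquad X\sim\nu.
\end{align*}
This continuous function on the probability simplex equals $0$ at point masses and equals $t$ at the uniform distribution. Let $\mu$ be a maximizer, so that $\Phi(\mu)\ge t$.

Let $X\sim\mu$ and $S\leftrightarrow X\leftrightarrow B$, and write $\mu_s$ for the law of $X$ given $S=s$. Conditioning on $S$ leaves the channel from $X$ to $B$ unchanged. By (\ref{eq:chain}),
\begin{align}
\label{eq:key}
\mathbb E\,\Phi(\mu_S)=H(X|S)-k\,I(X;B|S)=\Phi(\mu)-I(S;X)+k\,I(S;B).
\end{align}
The left side is at most $\Phi(\mu)$ by maximality. Hence $k\,I(S;B)\le I(S;X)$, which is (i).

For (ii), let $S$ be the indicator of the event $X=x$, and let $p=\mu(x)$. With probability $p$ we have $S=1$, and then $\mu_S$ is a point mass. So the left side of (\ref{eq:key}) is at most $(1-p)\Phi(\mu)$. Since $I(S;X)=h(p)$, the right side is at least $\Phi(\mu)-h(p)$. Hence $pt\le p\,\Phi(\mu)\le h(p)\le1$.
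\end{proof}

\subsection{Correlation Between the Messages (Lemma~\ref{lem:corr})}

\begin{proof}
Let $\alpha(x,y)$ be the acceptance probability on input $(x,y)$. The product of the marginals of $(A,B)$ is what the referee sees when the players receive independent inputs from $\mu$. So his acceptance probabilities under the joint law and under the product are, respectively,
\begin{align}
\label{eq:uv}
u=\sum_x\mu(x)\,\alpha(x,x),\qquad v=\sum_{x,y}\mu(x)\mu(y)\,\alpha(x,y).
\end{align}
Since $\sum_x\mu(x)^2\le\eta$,
\begin{align*}
u-v=\sum_{x\ne y}\mu(x)\mu(y)\big(\alpha(x,x)-\alpha(x,y)\big)\ge(1-2\epsilon)(1-\eta).
\end{align*}
Now apply (\ref{eq:pinsker}) and use $2(1-2\epsilon)^2\log e=4g_3(\epsilon)$.
\end{proof}

\section{Proof of the Refinement (Theorem~\ref{thm:small})}

\begin{proof}
Define $b$, $\mu$ and $a$ as in the proof of Theorem~\ref{thm:main}, but with $t=\log(e/\eta)$. Since $h(p)\le p\log(e/p)$ for $p\in(0,1]$, part (ii) of Lemma~\ref{lem:extremal} gives $\max_x\mu(x)\le\eta$. The probabilities in (\ref{eq:uv}) then satisfy $v\le\epsilon+\eta<1-\epsilon\le u$. On the region $v\le u$, the function $d(u\|v)$ is nondecreasing in $u$ and nonincreasing in $v$. So, on the common input $X\sim\mu$, part (i) and (\ref{eq:pinsker}) give
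\begin{align*}
ab\ge(n-t)\,I(A;B)\ge(n-t)\,d(1-\epsilon\,\|\,\epsilon+\eta).
\end{align*}
As before, $IL(\Pi)\ge a+b\ge2\sqrt{ab}$.
\end{proof}

\end{document}
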